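\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ot}{\overline{t}}
\newcommand{\Bin}{\mathrm{Bin}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Hierarchical Neyman-Pearson Classification with Sharp Error Control for Jointly Selected Thresholds}
\author{Claude}
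\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When patients are graded by disease severity, the costliest mistake is to assign too mild a grade. Hierarchical Neyman-Pearson (H-NP) classification keeps each such under-classification error below a level $\alpha$ with high probability. The existing guarantee covers one threshold when the earlier thresholds are given, although the H-NP algorithm selects all thresholds together. We show that this selection can raise the violation probability arbitrarily close to one. We then prove a guarantee that holds simultaneously over any $d$ thresholds. For a rule based on the $k$-th of $n$ order statistics, the worst-case violation probability has the exact order $\min\{1,\alpha^{-\lfloor d/2\rfloor}z^{2(d-1)}v\}$, where $v$ is the usual binomial tail and $z$ is the standardized distance from $k$ to $n\alpha$. This holds for all $k$, $n$ and $\alpha\le1/2$, with constants depending only on $d$. For $d=1$, our threshold region contains the existing one on every sample. For general $d$, the resulting algorithm satisfies an oracle inequality that no method of selecting thresholds can substantially improve, up to a constant factor in the tolerance.
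\end{abstract}

\section{Introduction}

Many diagnostic tasks have ordered outcomes. A COVID-19 patient, for example, may be graded as severe, moderate or healthy, and a grade that is too mild can delay treatment. \citet{wang} introduced hierarchical Neyman-Pearson (H-NP) classification for this setting. Their classifier compares a sequence of scores with a sequence of thresholds. The thresholds should keep each under-classification error below a level $\alpha$, except with a small probability $\delta$, and make the remaining errors small.

Theorem~1 of \citet{wang} gives a safe upper bound for the $i$-th threshold when the first $i-1$ thresholds are given. Their algorithm computes this bound for many values of the earlier thresholds and keeps the best combination. The selected values therefore depend on the sample used to compute the bound, and the theorem does not cover them. We show that the error control can in fact fail.

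Our main result extends the theorem to thresholds chosen in any way from the data, and determines the cost of this freedom. Suppose that $d$ thresholds are selected together, and that a choice is accepted when it under-classifies fewer than $k$ of $n$ left-out observations. Let $V_d$ be the worst-case probability that some accepted choice has population error above $\alpha$. We prove that, for all $1\le k\le n$ and $\alpha\le1/2$,
\begin{equation}\label{eq:main}
V_d\asymp\min\left\{1,\ \alpha^{-\lfloor d/2\rfloor}z^{2(d-1)}\,\IP(\Bin(n,\alpha)<k)\right\},
\quad z=\max\left\{1,\frac{n\alpha-k+1}{\sqrt{n\alpha(1-\alpha)}}\right\},
\end{equation}
with constants depending only on $d$. The case $d=1$ implies the theorem of \citet{wang}. We also give a closed-form bound for use at small sample sizes.

A second contribution is to show that the cost in Eq~\eqref{eq:main} belongs to the problem itself. Every algorithm that controls the error of its output and competes with the best thresholds must pay it, including algorithms that split the sample or test thresholds in a fixed sequence.

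\subsection{Neyman-Pearson paradigm and threshold calibration}

For two classes, \citet{tong} control the prioritized error with one order statistic, as in the tolerance limits of \citet{wilks}. The theorem of \citet{wang} extends this approach to ordered classes, and it remains the basis of the software of \citet{yang}. \citet{joshi} calibrate several thresholds sequentially and control risks in expectation.

Selection among candidate thresholds can be handled by multiple testing \citep{ltt}. For instance, \citet{he} search two cascade thresholds on a prespecified grid and divide the tolerance among the values of the first, so the cost grows with the grid. The closest simultaneous guarantee we know is that of \citet{rava}, who obtain an exact bound for all pairs of thresholds in binary classification with indecisions. Their two thresholds act on a single score. In H-NP classification each threshold has its own score, and the dependence among the scores is unknown.

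\subsection{Uniform deviations over orthants}

An under-classification region is an orthant in the space of scores, so general results for classes of VC dimension $d$ apply. Relative deviation inequalities \citep{anthony,portier} carry a factor of order $n^d$. \citet{li} remove the resulting $\log n$ term, but lose a constant factor in the exponent. For $k=1$ and fixed $\delta$, \citet{kpw} show that $(d+o(1))\alpha^{-1}\log(1/\alpha)$ observations suffice as $\alpha\to0$. Eq~\eqref{eq:main} replaces $d$ by the optimal constant $\lfloor d/2\rfloor$ and gives the next term as well. Precise polynomial prefactors are known for the unlocalized supremum \citep{talagrand} and for maximal spacings of uniform points \citep{janson}. We are not aware of an earlier determination of the order of $V_d$ for general $d$.

Several of our tools are classical. The exponent $\lfloor d/2\rfloor$ comes from counting maximal empty orthants, which \citet{bps} relate to faces of a polytope; see also \citet{kaplan}. We use this count through the sampling arguments of \citet{clarkson} and \citet{chazelle}, and combine it with the maximal inequality of \citet{cairoli}. The lower bounds use truncated second moments, a standard device in signal detection \citep{ingster}.

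Section~\ref{sec:method} presents the simultaneous guarantee and the resulting algorithm. Section~\ref{sec:opt} gives the matching lower bounds. All proofs are in the Appendix.

\section{H-NP classification with jointly selected thresholds}\label{sec:method}

\subsection{Under-classification errors and threshold selection}

Let $(X,Y)$ be a feature vector and a label in $[\cI]=\{1,\dots,\cI\}$, with smaller labels being more severe. Write $P_i=\IP(\cdot\mid Y=i)$ and $\pi_i=\IP(Y=i)$. The real-valued scoring functions $T_1,\dots,T_{\cI-1}$ are trained on separate data and treated as fixed. For $t\in[-\infty,\infty]^{\cI-1}$, the classifier $\phi_t$ returns the first $i$ with $T_i(X)\ge t_i$, and returns $\cI$ if there is none. Its $i$-th under-classification error and its remaining error are
\[
R_{i\star}(t)=P_i\big(T_1(X)<t_1,\dots,T_i(X)<t_i\big),\qquad
R^c(t)=\sum_{j=2}^{\cI}\pi_jP_j(\phi_t(X)<j).
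\]
We seek data-driven thresholds $\hat t$ with small $R^c(\hat t)$ and with $\IP(R_{i\star}(\hat t)>\alpha_i)\le\delta_i$ for each $i<\cI$.

For threshold selection we have mutually independent samples $\cS_{it}$, each consisting of $n_i$ independent observations from $P_i$. Define the multisets
\[
\cT_i=\{T_i(X):X\in\cS_{it}\},\qquad
\cT_i'=\{T_i(X):X\in\cS_{it},\ T_j(X)<t_j\text{ for all }j<i\}.
\]
Let $t_{i(k)}$ and $t'_{i(k)}$ be their $k$-th smallest elements, and let $n_i'=|\cT_i'|$. Put
\[
v(k,n,\alpha)=\sum_{x=0}^{k-1}\binom nx\alpha^x(1-\alpha)^{n-x},\qquad
k_i^\circ=\max\{k:v(k,n_i,\alpha_i)\le\delta_i\}.
\]
\citet{wang} take a positive sequence $c(n)$, by default $2/\sqrt n$, and set
\[
p_i=n_i'/n_i+c(n_i),\qquad \alpha_i'=\alpha_i/p_i,\qquad \delta_i'=\delta_i-e^{-2n_ic^2(n_i)}.
\]
If $\alpha_i'<1$ and some $k\in[n_i']$ has $v(k,n_i',\alpha_i')\le\delta_i'$, they use the largest such rank $k_i'$ and the bound $\ot_i^{\,\mathrm W}=t'_{i(k_i')}$. Otherwise they use $\ot_i^{\,\mathrm W}=t_{i(k_i^\circ)}$. Their theorem states that, for given $t_1,\dots,t_{i-1}$, any $t_i\le\ot_i^{\,\mathrm W}$ violates the $i$-th constraint with probability at most $\delta_i$.

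For three classes, their Algorithm~3 pairs each $t_1\in\cT_1\cap(-\infty,t_{1(k_1^\circ)}]$ with $t_2=\ot_2^{\,\mathrm W}$. It returns the pair that minimizes an estimate $\tilde R^c$ of $R^c$, computed from separate evaluation samples and the observed class proportions. The guarantee does not survive this step.

\begin{proposition}\label{prop:fail}
Let $c(n)=2/\sqrt n$, $\delta_2=0.05$ and $\alpha_1,\delta_1,\varepsilon\in(0,1)$. There are a level $\alpha_2$, scoring functions, class distributions and sample sizes for which the output $\hat t$ of this algorithm satisfies $\IP(R_{2\star}(\hat t)>\alpha_2)>1-\varepsilon$.
\end{proposition}

\subsection{Simultaneous high probability control}

Fix a class $i$, and write $n=n_i$ and $\alpha=\alpha_i$. For a rank $k\in[n]$, we use the upper bound
\begin{equation}\label{eq:bound}
\ot_i=\ot_i(t_1,\dots,t_{i-1})=
\begin{cases}t'_{i(k)},&\text{if }n_i'\ge k;\\ +\infty,&\text{otherwise.}\end{cases}
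\end{equation}
Thus $t_i\le\ot_i$ exactly when $\phi_t$ under-classifies fewer than $k$ members of $\cS_{it}$.

Some of the earlier thresholds may be \emph{preset}, meaning that they are jointly independent of $\cS_{it}$. The other earlier thresholds, together with $t_i$, are \emph{free}. When $d$ thresholds are free, define
\[
V_d(k,n,\alpha)=\sup\ \IP\big(\text{some choice of the free thresholds has }t_i\le\ot_i\text{ and }R_{i\star}(t)>\alpha\big).
\]
The supremum is over all $i\ge d$, distributions $P_i$, scoring functions and preset values. Tied scores are allowed. If $V_d\le\delta_i$, the $i$-th error is controlled however the free thresholds are selected, subject to $t_i\le\ot_i$. The setting of \citet{wang} is $d=1$, and a full search has $d=i$.

Let $z$ be as in Eq~\eqref{eq:main}, let $m=\lfloor d/2\rfloor$ and $m'=\lfloor(d-1)/2\rfloor$, and put
\[
w_d(k,n,\alpha)=\alpha^{-m}z^{2(d-1)}v(k,n,\alpha),\qquad
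U_d(M)=\binom{M+m}{m}+\binom{M+m'}{m'}-1 .
\]

\begin{theorem}\label{thm:upper}
Let $1\le k\le n$ and $\alpha\in(0,1)$.
\begin{enumerate}[label=\alph*)]
\item $V_1(k,n,\alpha)=v(k,n,\alpha)$.
\item For $d\ge2$ and every integer $M$ with $d-1\le M\le n-k+1$,
\[
V_d(k,n,\alpha)\le v(k,n,\alpha)+\left\{\frac{U_d(M)}{(1-\alpha)^M}-1\right\}
\frac{\binom{n-k+1}{d-1}}{\binom{M}{d-1}}\,\IP(\Bin(n,\alpha)=k-1).
\]
\item For $d\ge2$ and $\alpha\le1/2$, with the absolute constant $K=2\times10^5$,
\[
V_d(k,n,\alpha)\le K^d\alpha^{-m}\left(1+\frac{z^2}{d}\right)^{d-1}v(k,n,\alpha)\le(2K)^d\,w_d(k,n,\alpha).
\]
\end{enumerate}
\end{theorem}

Part a) is the classical order statistic argument, applied after giving the score $+\infty$ to every observation caught by an earlier threshold. It already contains the theorem of \citet{wang}, by the following comparison.

\begin{proposition}\label{prop:dom}
If $k=k_i^\circ\ge1$, then $\ot_i\ge\ot_i^{\,\mathrm W}$ for every sample, all earlier thresholds and every choice of $c(n)$.
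\end{proposition}

\begin{remark}
\begin{enumerate}[label=\alph*)]
\item Part b) is the bound to use at moderate sample sizes. For $\alpha=\delta_i=0.05$ and $k=1$, one free threshold needs $59$ observations. Taking $M=1,20,25$ shows that $160$, $251$ and $357$ observations suffice for $d=2,3,4$, respectively.
\item The value $160$, which covers three classes, is within three of the minimum. Let $(T_1,T_2)=(\xi,-\xi)$ with $\xi$ uniform on $(0,1)$. Any spacing longer than $\alpha$ is a violation, so $V_2(1,n,\alpha)\ge(n+1)(1-\alpha)^n-\binom{n+1}{2}(1-2\alpha)^n$. This exceeds $0.05$ at $n=156$.
\item Part c) matters for large samples. Its prefactor involves $n$ only through $z$, so the margin $\alpha-k/n$ is of order $n^{-1/2}$, without a $\log n$ factor.
\end{enumerate}
\end{remark}

\subsection{H-NP umbrella algorithm with a joint search}

Algorithm~\ref{alg} applies Theorem~\ref{thm:upper} with all thresholds free. It requires each $n_i$ to be large enough for a rank $k_i\ge1$ to exist. The search is finite, because each threshold can be restricted to the observed scores and $+\infty$. The estimate $\tilde R^c$ may reuse the samples $\cS_{it}$.

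\begin{algorithm}[h]
\caption{H-NP umbrella algorithm with simultaneous control}\label{alg}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{scores $T_i$, samples $\cS_{it}$, levels $\alpha_i$ and tolerances $\delta_i$ for $i<\cI$; an empirical remaining error $\tilde R^c$.}
\For{$i=1,\dots,\cI-1$}{
$k_i\leftarrow$ the largest $k$ for which Theorem~\ref{thm:upper} gives $V_i(k,n_i,\alpha_i)\le\delta_i$\;
define $\ot_i$ by Eq~\eqref{eq:bound} with $k=k_i$\;}
$\widehat\Theta\leftarrow\{t:t_i\le\ot_i(t_1,\dots,t_{i-1})\text{ for all }i<\cI\}$\;
\Output{a minimizer $\hat t$ of $\tilde R^c$ over $\widehat\Theta$.}
\end{algorithm}

\begin{corollary}\label{cor:oracle}
The output of Algorithm~\ref{alg} satisfies $\IP(R_{i\star}(\hat t)>\alpha_i)\le\delta_i$ for all $i<\cI$. With $\Delta=\sup_t|\tilde R^c(t)-R^c(t)|$, every fixed $t^\circ$ satisfies
\begin{equation}\label{eq:oracle}
\IP\big(R^c(\hat t)\le R^c(t^\circ)+2\Delta\big)\ge\prod_{i<\cI}v\big(k_i,n_i,R_{i\star}(t^\circ)\big).
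\end{equation}
\end{corollary}

\section{Optimality of the error control}\label{sec:opt}

\subsection{Matching lower bounds}

Part a) of the next theorem completes Eq~\eqref{eq:main}. Part b) concerns arbitrary, possibly randomized, algorithms that return thresholds. Such an algorithm receives the scoring functions and $n$ observations from class $i$. It may also know the class probabilities and the distributions of all other classes.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $1\le k\le n$ and $\alpha\le1/2$.
\begin{enumerate}[label=\alph*)]
\item There is $c_d>0$, depending only on $d$, such that
\[
V_d(k,n,\alpha)\ge\min\{3/4,\ c_d\,w_d(k,n,\alpha)\}.
\]
\item For each $\varepsilon>0$ there is $c=c(d,\varepsilon)>0$ with the following property. Let $i=d<\cI$ and $w_d(k,n,\alpha)\le1$, and put $\gamma=c\,\alpha^mz^{-2(d-1)}$. Suppose an algorithm satisfies
\[
\IP(R_{i\star}(\hat t)>\alpha)\le c\,w_d(k,n,\alpha)
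\]
for all scoring functions and distributions. Then for every $\beta\in(0,\alpha)$ there are scoring functions, a distribution with $\pi_i\le\gamma/2$, and thresholds $t^\circ$ such that $R_{i\star}(t^\circ)\le\beta$, $R_{j\star}(t^\circ)=0$ for $j\ne i$, and
\[
\IP\big(R^c(\hat t)\le R^c(t^\circ)+\gamma\big)\le v(k,n,\beta)+\varepsilon .
\]
\end{enumerate}
\end{theorem}

To interpret part b), give Algorithm~\ref{alg} the same information and run it with rank $k$ for class $i$. Then $2\Delta\le2\pi_i\le\gamma$, so by Eq~\eqref{eq:oracle} it competes with $t^\circ$ with probability at least $v(k,n,\beta)$. Its violation probability is at most a constant times $w_d$. No algorithm whose tolerance is smaller by a suitable constant factor can raise this success probability by more than $\varepsilon$.

The hard distribution starts from $m$ staircases in separate coordinate planes, the usual example with many empty orthants \citep{kaplan}. Orthants built from the staircases alone overlap too heavily for our second moment argument. We therefore add a component whose location depends on the coarse positions along all $m$ staircases. This component lets the lower bound cover the whole parameter range.

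\subsection{Minimum sample size and optimal rank}

Call a rank $k$ \emph{valid} if $V_d(k,n,\alpha)\le\delta$.

\begin{corollary}\label{cor:size}
Let $d\ge2$, $\alpha,\delta\in(0,1/2]$ and $\cL=\log(1/\delta)+\lfloor d/2\rfloor\log(1/\alpha)$. The $O(1)$ terms below are bounded by constants depending only on $d$.
\begin{enumerate}[label=\alph*)]
\item The smallest $n$ that admits a valid rank is
\[
\frac{\cL+(d-1)\log\cL+O(1)}{-\log(1-\alpha)} .
\]
\item For all sufficiently large $n$, the largest valid rank has $z^2=2\cL+(2d-3)\log\cL+O(1)$.
\end{enumerate}
\end{corollary}

In particular, $2m+1$ free thresholds cost the same as $2m$ to leading order.

\section{Discussion}

A user of H-NP classification has two valid options. If the earlier thresholds are chosen without looking at $\cS_{it}$, the rank from binary NP classification applies with no adjustment. If they are optimized on the same data, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the necessary and sufficient adjustment, up to a constant factor in the tolerance.

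The results have some limits. We have not optimized the constant in Theorem~\ref{thm:upper}c), and it is too large for small samples, where part b) should be used. The upper and lower bounds match for each fixed $d$, but not uniformly as $d$ grows. The lower bounds describe worst-case scores and classifiers of the form $\phi_t$. It would be useful to have a finite-sample procedure that pays less when the scores have a favorable dependence structure.

\appendix

\section{Notation and binomial estimates}

We write $r=k-1$, $D=n\alpha-r$, $v=v(k,n,\alpha)$ and $b(x)=\IP(\Bin(n,\alpha)=x)$. The falling factorial is $(n)_s$, and $0^0=1$. Inequalities between vectors, strict or not, hold in every coordinate. Put
\[
\mu=\frac{(n-r)\alpha}{1-\alpha},\qquad \theta=\frac r\mu,\qquad\text{so that}\qquad 1-\theta=\frac{D}{(n-r)\alpha}.
\]

\begin{lemma}\label{lem:bin}
Let $\alpha\le1/2$. If $D\ge\sqrt{n\alpha(1-\alpha)}$, then
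\[
\mu(1-\theta)^2\le2z^2,\qquad b(r)\le2(1-\theta)v,\qquad v\ge\frac{e^{-\Lambda}}{8z},
\quad\text{where }\Lambda=\int_r^{n\alpha}\frac{x-r}{x(1-x/n)}\,dx .
\]
For every $D$, we have $v\ge e^{-4z^2}/(16z)$.
\end{lemma}

\begin{proof}
The first bound holds because $\mu(1-\theta)^2=z^2n/(n-r)$ and $r<n/2$. For $x\le r$ we have $b(x-1)\le\theta b(x)$, so $v(k-j,n,\alpha)\le\theta^jv$. The first equality below follows by induction on $r$:
\[
(n-r)\alpha\,b(r)=\sum_{x\le r}(n\alpha-x)b(x)=Dv+\sum_{j=1}^{r}v(k-j,n,\alpha)\le Dv+\frac{\theta v}{1-\theta}.
\]
Dividing by $D$ gives $b(r)/(1-\theta)\le v\{1+r(1-\alpha)/D^2\}\le2v$.

The quantity $\Lambda/n$ is the Kullback-Leibler divergence of Bernoulli$(r/n)$ from Bernoulli$(\alpha)$. If $r=0$, then $v=e^{-\Lambda}$. Otherwise $b(r)\ge e^{-\Lambda}/\sqrt{8r}$ \citep[Lemma~4.7.1]{ash} and $r(1-\theta)^2\le2z^2$, which give the third bound.

Bounding the divergence by the $\chi^2$ divergence gives $\Lambda\le z^2$. It remains to prove the last claim when $D/\sqrt{n\alpha(1-\alpha)}<1$. This ratio increases to infinity with $n$, and its positive part grows by at most $1$ at each step. So it lies in $[1,2]$ at some $n'>n$, and $v\ge v(k,n',\alpha)\ge e^{-4}/16$.
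\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Proposition~\ref{prop:fail}}

Fix $a>\log(1/\delta_2')$, where $\delta_2'=0.05-e^{-8}$, and an integer $L$ with $(1-e^{-a})^L<\varepsilon$. Let $\alpha=\alpha_2\to0$, and put $x_l=1-(l-1)\alpha$ for $l\in[L]$. The scores have the following distributions.
\begin{itemize}
\item In class 1, $T_1$ equals each $x_l$ with probability $\alpha_1/(2L)$, and equals $2$ otherwise.
\item In class 2, $(T_1,T_2)=(\xi,-\xi)$ with $\xi$ uniform on $(0,1)$.
\item In class 3, $(T_1,T_2)$ is uniform on the $L$ atoms $(x_l-\alpha/2,\ \alpha-x_l)$.
\end{itemize}
Take $n_2=\lceil a/\alpha\rceil$. Let $n_1$ and the size of the class-3 evaluation sample tend to infinity, with observed class proportions $\hat\pi_3>2L\hat\pi_2$. Since $k_1^\circ/n_1\to\alpha_1$, with probability tending to one the grid for $t_1$ is $\{x_1,\dots,x_L,2\}$. Also with probability tending to one, each atom makes up at least $1/(2L)$ of the class-3 evaluation sample.

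On these events, a candidate classifies atom $l$ correctly if and only if $t_1\ge x_l$ and $t_2>\alpha-x_l$. Such a candidate has $R_{2\star}>\alpha$ and $\tilde R^c\le\hat\pi_2+\hat\pi_3(1-1/(2L))<\hat\pi_3$. A candidate that classifies no atom correctly has $\tilde R^c\ge\hat\pi_3$. Hence the output violates the constraint whenever some candidate classifies an atom correctly.

At $t_1=x_l$ we have $n_2-n_2'=O_P(1)$. Thus $\alpha_2'\to0$ and $(1-\alpha_2')^{n_2'}\to e^{-a}<\delta_2'$ in probability, so $t_2\in\cT_2'$ with probability tending to one. If no member of $\cS_{2t}$ has $\xi\in[x_l-\alpha,x_l)$, every element of $\cT_2'$ exceeds $\alpha-x_l$, and atom $l$ is classified correctly. The counts in these $L$ intervals converge to independent Poisson$(a)$ variables. The lower limit of the violation probability is therefore at least $1-(1-e^{-a})^L>1-\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

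\paragraph{Reduction to uniform marginals, and part a).}
Condition on the preset thresholds. Let $W$ be the vector of the $d$ scores with free thresholds, replaced by $(+\infty,\dots,+\infty)$ if $T_j(X)\ge t_j$ for some preset $j$. Writing $t$ for the free thresholds, the under-classification event is $\{W<t\}$. With independent uniform variables $\xi_j$ and $G_j(x)=P_i(W_j\le x)$, define
\[
Z_j=G_j(W_j-)+\xi_j\{G_j(W_j)-G_j(W_j-)\}.
\]
Each $Z_j$ is uniform on $(0,1)$. For $s_j=G_j(t_j-)$ we have $\{Z<s\}\subseteq\{W<t\}\subseteq\{Z\le s\}$. So $\{Z<s\}$ has the same probability as $\{W<t\}$ and contains no more sample points.

From now on, for $t\in[0,1]^d$, let $F(t)=\IP(Z<t)$, and let $N(t)$ count the sample points with $Z<t$. The function $F$ is continuous and $N$ is lower semicontinuous. Shrinking a violating orthant until its mass is $\alpha$, we see that it suffices to bound the probability of
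\[
\cB=\{\text{some }t\in[0,1]^d\text{ has }F(t)=\alpha\text{ and }N(t)\le r\}.
\]
For $d=1$ this probability is $v$. A uniform score with no preset thresholds attains it, which proves a).

\paragraph{Counting empty orthants.}
Let $d\ge2$. Almost surely, the sample points lie in $(0,1)^d$ and no two agree in any coordinate. A point $Z$ \emph{blocks} coordinate $j$ of $t$ if $Z_j=t_j$ and $Z_l<t_l$ for all $l\ne j$. A point blocks at most one coordinate, and a blocking point is not counted by $N(t)$. Call $t$ a \emph{corner} if $N(t)=0$ and every coordinate of $t$ is blocked or equals $1$. Any $t$ with $N(t)=0$ lies below a corner, as we see by raising its coordinates in turn. The next bound is essentially due to \citet{bps}; we include a proof for completeness.

\begin{lemma}\label{lem:corner}
A sample of $M\ge1$ points has at most $U_d(M)$ corners.
\end{lemma}

\begin{proof}
Let $R=4d$. Map a sample point with coordinate ranks $(a_1,\dots,a_d)\in[M]^d$ to $(R^{a_1},\dots,R^{a_d})$, and add the $d$ points $R^{M+1}e_j$, where $e_j$ are the unit vectors. The convex hull is a $d$-dimensional polytope with at most $M+d$ vertices. By the upper bound theorem \citep{mcmullen}, such a polytope has at most $\binom{M+m}{m}+\binom{M+m'}{m'}$ facets. The added points span one facet.

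Given a corner $t$, let $y^j$ be the image of the point blocking $j$, or $R^{M+1}e_j$ if $t_j=1$. Rescale each axis $j$ so that $y^j_j=1$. The matrix with rows $y^j$ has unit diagonal and off-diagonal entries in $[0,1/R]$. It is therefore invertible, and the solution of $\langle x,y^j\rangle=1$, $j\in[d]$, has all $x_j\in[2/3,4/3]$. Since $N(t)=0$, every other point $y$ has a rescaled coordinate of at least $R$, so $\langle x,y\rangle>1$. Thus $y^1,\dots,y^d$ span a facet. This facet determines $t$. It is not the facet of the added points, because $(1,\dots,1)$ is not a corner.
\end{proof}

\paragraph{Part b).}
Call $t$ a \emph{pivot} if $t_d$ is the smallest solution of $F(t_1,\dots,t_{d-1},t_d)=\alpha$, and every $j$ in $S(t)=\{j<d:t_j<1\}$ is blocked. The only pivot with $S(t)=\emptyset$ is $(1,\dots,1,\alpha)$.

On $\cB$, maximize $t_1+\dots+t_{d-1}$ over the nonempty compact set $\{F\ge\alpha,\ N\le r\}$. Then lower $t_d$ as far as $F\ge\alpha$ permits. For $j\in S(t)$, a small increase of $t_j$ must make $N$ exceed $r$, and it adds at most one point. Hence $t$ is a pivot, and $N(t)=r$ if $S(t)\ne\emptyset$.

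For $S\subseteq[d-1]$ with $|S|=s$, take independent copies $(Z^j)_{j\in S}$ of $Z$. Let $f_S$ be the probability that they define a pivot with $S(t)=S$ in which $Z^j$ blocks $j$ for each $j\in S$. These points determine the pivot, and its orthant has mass exactly $\alpha$. So the expected number of pivots with $S(t)=S$ and $N(t)=r$ is
\[
(n)_sf_S\,\IP(\Bin(n-s,\alpha)=r)=(n-r)_sf_S(1-\alpha)^{-s}b(r).
\]
It follows that
\begin{equation}\label{eq:pivot}
\IP(\cB)\le v+b(r)\sum_{S\ne\emptyset}(n-r)_{|S|}f_S(1-\alpha)^{-|S|}.
\end{equation}
Now apply the same count with $(n,r)$ replaced by $(M,0)$. Raising $t_d$ maps the pivots with $N(t)=0$ injectively to corners. Lemma~\ref{lem:corner} therefore gives
\[
1+\sum_{S\ne\emptyset}(M)_{|S|}f_S(1-\alpha)^{-|S|}\le U_d(M)(1-\alpha)^{-M}.
\]
Since $M\le n-r$, the ratio $(n-r)_s/(M)_s$ is largest at $s=d-1$. Substituting into Eq~\eqref{eq:pivot} proves b).

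\paragraph{Part c).}
If $D<\sqrt{n\alpha(1-\alpha)}$, then $v>10^{-3}$ by Lemma~\ref{lem:bin} and the bound is trivial. Assume otherwise, and put
\[
\eta=\frac{\alpha}{2(d+z^2)}.
\]
A box $[s,u]\subseteq[0,1]^d$ is \emph{thin} if $\alpha-d\eta\le F(s)\le\alpha\le F(u)\le\alpha+d\eta$. We first bound the violation probability in one thin box, and then count the boxes needed.

\begin{lemma}\label{lem:box}
For a thin box, the event $\cE$ that some $t\in[s,u]$ has $F(t)=\alpha$ and $N(t)\le r$ has probability at most $18(2e)^dv$.
\end{lemma}

\begin{proof}
Let $\psi(x;y)=e^{-y}y^x/x!$. Fourier inversion gives $\psi(x;y)\le\sqrt{\pi/(8y)}$, and Stirling's formula gives $\psi(a;a)\ge1/(e\sqrt a)$ for integers $a\ge1$. Hence
\begin{equation}\label{eq:mode}
\psi(x;y)\le3\psi(a;a)\qquad\text{for all integers }x,a\ge0\text{ and all }y\ge a/2 .
\end{equation}

Let $\IP_\lambda$ be the law under which the sample size is Poisson with mean $\lambda=\mu/\alpha=\mu+n-r$. For $t\in[s,u]$, define
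\[
\cM(t)=\theta^{N(t)-N(s)}\exp\{(1-\theta)\lambda(F(t)-F(s))\}.
\]
Fix all coordinates except $t_j$. Then $\cM$ is a martingale in $t_j$, for the filtration generated by the points with $Z_j<t_j$. This filtration does not depend on the other coordinates, so a maximum over finitely many of their values is a submartingale. Following \citet{cairoli}, apply Doob's $L^2$ inequality in each coordinate in turn on a finite grid containing $s$ and $u$. Refining the grid and using left continuity gives
\[
\E_\lambda\sup_{t\in[s,u]}\cM(t)^2\le4^d\,\E_\lambda\cM(u)^2=4^d\exp\{(1-\theta)^2\lambda(F(u)-F(s))\}\le(2e)^{2d}.
\]
The last step uses $(1-\theta)^2\lambda\eta\le1$, which follows from Lemma~\ref{lem:bin}.

The count $N(s)$ is Poisson with mean $\mu_s=\lambda F(s)\ge\mu/2$. For $0\le x\le r$, we claim that
\[
\psi(x;\mu_s)\le3\psi(r;\mu)\,\theta^{r-x}e^{(1-\theta)(\mu-\mu_s)} .
\]
This is immediate if $r=0$. Otherwise, apply the identity $\psi(x;y)=e^{-(1-\theta)y}\theta^{-x}\psi(x;\theta y)$ to both sides, and use Eq~\eqref{eq:mode} with $\theta\mu_s\ge r/2$.

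Let $Q$ be the minimum of $N(t)-N(s)$ over $t\in[s,u]$ with $F(t)=\alpha$. It is independent of $N(s)$, and $\theta^Qe^{(1-\theta)(\mu-\mu_s)}\le\sup\cM$. Summing the last display over $x\le r-Q$ gives
\[
\IP_\lambda(\cE)\le3(2e)^d\,\psi(r;\mu)/(1-\theta).
\]

Finally, $\cE$ depends only on the points with $Z<u$. The number of other points is an independent Poisson variable with mean $\lambda(1-F(u))\ge(n-r)/2$. Conditioning on the sample size being $n$ and using Eq~\eqref{eq:mode}, we obtain
\[
\IP(\cE)\le\IP_\lambda(\cE)\,\frac{3\psi(n-r;n-r)}{\psi(n;\lambda)}\le9(2e)^d\frac{b(r)}{1-\theta}\le18(2e)^dv .
\]
Here we used $b(r)=\psi(r;\mu)\psi(n-r;n-r)/\psi(n;\lambda)$ and Lemma~\ref{lem:bin}.
\end{proof}

\begin{lemma}\label{lem:cover}
For each $q\in[0,1]^d$, the set $\{t\le q:F(t)=\alpha\}$ is covered by at most
$d\,7^d\{2(1+z^2/d)\}^{d-1}e^{dF(q)/\alpha}$ thin boxes.
\end{lemma}

\begin{proof}
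Write $y[j\to x]$ for the vector $y$ with coordinate $j$ replaced by $x$. Fix $t$ in the set. Starting from $u^0=q$, for $j=1,\dots,d$ put
\[
g_j=\big\lfloor\{F(u^{j-1})-F(u^{j-1}[j\to t_j])\}/\eta\big\rfloor .
\]
Let $u^j=u^{j-1}[j\to x]$, where $x\le q_j$ is the largest value that gives $F(u^j)=F(u^{j-1})-g_j\eta$. Then $u=u^d$ satisfies $u\ge t$ and is determined by $g$. The sets $\{Z<u^j,Z_j\ge t_j\}$ each have mass below $\eta$, and they cover $\{Z<u\}\setminus\{Z<t\}$. Hence $F(u)<\alpha+d\eta$.

The integer $\sum_jg_j=(F(q)-F(u))/\eta$ thus takes at most $d$ values, each at most $F(q)/\eta-d$. So the number of possible vectors $g$ is at most
\[
d\,\frac{(F(q)/\eta)^{d-1}}{(d-1)!}\le d\,\{2(1+z^2/d)\}^{d-1}e^{dF(q)/\alpha}.
\]

Next, starting from $s^0=u$, put
\[
h_j=\big\lceil\{F(s^{j-1})-F(s^{j-1}[j\to t_j])\}/\eta\big\rceil .
\]
Let $s^j=s^{j-1}[j\to x]$, where $x\ge0$ is the smallest value that gives $F(s^j)\ge F(s^{j-1})-h_j\eta$. Then $s=s^d$ satisfies $s\le t$ and is determined by $(g,h)$. The sets $\{Z<s^{j-1}[j\to t_j],Z_j\ge s_j\}$ each have mass below $\eta$. They cover $\{Z<t\}\setminus\{Z<s\}$, as we see by taking the first $j$ with $Z_j\ge s_j$. Hence $[s,u]$ is thin.

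The sets $\{Z<s^{j-1},Z_j\ge t_j\}$ are disjoint subsets of $\{Z<u\}\setminus\{Z<t\}$, so $\sum_jh_j\le2d$. This leaves at most $\binom{3d}{d}\le7^d$ choices of $h$.
\end{proof}

To finish, let $M=\lceil d/\alpha\rceil\ge2d$, and draw an independent auxiliary sample of size $2M$. A fixed orthant of mass $\alpha$ contains no auxiliary point with probability $(1-\alpha)^{2M}\ge4^{-2d-1}$. In that case it lies below a corner of the auxiliary sample. Let $\cB_q$ be the event that some $t\le q$ has $F(t)=\alpha$ and $N(t)\le r$ in the original sample. Fubini's theorem gives
\begin{equation}\label{eq:aux}
4^{-2d-1}\,\IP(\cB)\le\E\sum_{q}\IP(\cB_q),
\end{equation}
where the sum is over the auxiliary corners and $\IP(\cB_q)$ is evaluated with $q$ fixed.

For $S\subseteq[d]$, take independent copies $(Z^j)_{j\in S}$ of $Z$. Set $q_j=Z^j_j$ for $j\in S$ and $q_j=1$ otherwise. Let $\nu_S$ be the law of $F(q)$ restricted to the event that each $Z^j$ blocks $j$. Since $e^{dx/\alpha}(1-x)^M\le1$ and $(2M)_{|S|}\le3^d(M)_{|S|}$,
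\begin{align*}
\E\sum_qe^{dF(q)/\alpha}&=\sum_S(2M)_{|S|}\int e^{dx/\alpha}(1-x)^{2M-|S|}\,\nu_S(dx)\\
&\le3^d\sum_S(M)_{|S|}\int(1-x)^{M-|S|}\,\nu_S(dx)\le3^dU_d(M).
\end{align*}
The last sum is the expected number of corners of $M$ points, so Lemma~\ref{lem:corner} applies. As $M+m\le3d/(2\alpha)$, we have $U_d(M)\le2(M+m)^m/m!\le2e^{3d/2}\alpha^{-m}$. Combining Eq~\eqref{eq:aux} with Lemmas~\ref{lem:box} and~\ref{lem:cover} yields
\[
\IP(\cB)\le72d\,(1344\,e^{5/2})^d\,\alpha^{-m}(1+z^2/d)^{d-1}v .
\]
Since $72d\le12^d$ and $12\cdot1344\,e^{5/2}<K$, part c) follows. \qed

\subsection{Proofs of Proposition~\ref{prop:dom} and Corollary~\ref{cor:oracle}}

Since $\cT_i'\subseteq\cT_i$, we have $\ot_i\ge t_{i(k_i^\circ)}$. It remains to show that $k_i'\le k_i^\circ$ whenever $k_i'$ is used. Treat the observed $n_i'$, $p_i$, $\alpha_i'$ and $k_i'$ as constants. If $p_i\ge1$, monotonicity gives $v(k_i',n_i,\alpha_i)\le v(k_i',n_i',\alpha_i')\le\delta_i$. If $p_i<1$, generate $\Bin(n_i,\alpha_i)$ by keeping each success of $\Bin(n_i,p_i)$ with probability $\alpha_i'$. Hoeffding's inequality gives
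\[
v(k_i',n_i,\alpha_i)\le\IP(\Bin(n_i,p_i)<n_i')+v(k_i',n_i',\alpha_i')\le e^{-2n_ic^2(n_i)}+\delta_i'=\delta_i .
\]
This proves the proposition.

The first claim of the corollary is Theorem~\ref{thm:upper} with $d=i$. By independence of the samples, the right side of Eq~\eqref{eq:oracle} equals $\IP(t^\circ\in\widehat\Theta)$. On that event $\tilde R^c(\hat t)\le\tilde R^c(t^\circ)$, which gives the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The construction.}
Put $p=2m+1$, $G=\lfloor(2\alpha)^{-1/m}\rfloor$ and $L=G^m$, so that $2^{-m}\le2\alpha L\le1$. Divide $[L]$ into $G$ groups of $G^{m-1}$ consecutive integers. For $a\in[L]^m$, let $\chi(a)\in[G]^m$ list the groups of its coordinates.

The law $P_0$ has $pL$ disjoint \emph{strips}, each a uniform copy of $(0,1)$ with mass $2\alpha/p$. They are labeled $(j,h)$ with $j\in[2m]$ and $h\in[L]$, or $(p,\chi)$ with $\chi\in[G]^m$. The remaining mass has $T_1=L+2$. At position $x$ in a strip, the scores are as follows.
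\begin{itemize}
\item On strip $(2l-1,h)$, $(T_{2l-1},T_{2l})=(h+x,\,-h)$.
\item On strip $(2l,h)$, $(T_{2l-1},T_{2l})=(h,\,-h+x)$.
\item On strip $(p,\chi)$, for every $l\in[m]$, $T_{2l-1}$ is the smallest member of group $\chi_l$ and $-T_{2l}$ is the largest. If $d=p$, we also set $T_p=x$. If $d=2m$, we reset $T_1=L+2$ when $x\ge1/2$.
\end{itemize}
All unspecified scores equal $-L-1$.

Fix $\kappa\in(0,1/2]$ and an integer $H\ge1$. Take $a\in[L]^m$ and $g\in\mathbb Z^d$ with $\sum_jg_j=0$ and $|g_j|\le\kappa H$. Set $g_p=0$ if $d=2m$, and put $x_j=(1+g_j/H)/2$. Consider the thresholds
\[
t_{2l-1}=a_l+x_{2l-1},\qquad t_{2l}=-a_l+x_{2l}\quad(l\in[m]),\qquad t_p=x_p\ \text{ if }d=p .
\]
Their orthant $A=\{T_1<t_1,\dots,T_d<t_d\}$ consists of the segments $(0,x_j)$ of the strips $(j,a_{\lceil j/2\rceil})$, $j\le2m$, and the segment $(0,x_p)$ of the strip $(p,\chi(a))$. Hence $P_0(A)=\alpha$. We denote these thresholds by $t^A$ and the family of all such $A$ by $\cA(\kappa,H)$. Its size satisfies
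\begin{equation}\label{eq:size}
L^m(\kappa H/d)^{d-1}\le|\cA(\kappa,H)|\le L^m(2H)^{d-1}.
\end{equation}

Let $P_{A,\beta}$ give mass $\beta$ to $A$ and have the same conditional laws as $P_0$ on $A$ and on its complement. Write $\IP_0$ and $\IP_{A,\beta}$ for the laws of $n$ observations, and $N(B)$ for the number of observations in a set $B$. Given a subfamily $\cA$ and $A\in\cA$, define
\[
\cU_A=\{N(A)<N(B)\text{ for every }B\in\cA\setminus\{A\}\text{ that meets }A\}.
\]
Two facts will control second moments. If distinct $A,B\in\cA$ meet, then $\cU_A\cap\cU_B=\emptyset$. If they are disjoint, then for every nonincreasing $f$,
\begin{equation}\label{eq:neg}
\E_0\,f(N(A))f(N(B))\le\E_0f(N(A))\ \E_0f(N(B)).
\end{equation}
The reason is that $\E_0[f(N(B))\mid N(A)]$ is nondecreasing in $N(A)$.

\begin{lemma}\label{lem:plant}
Let $\varepsilon\in(0,1)$ and $v\le\alpha^m$. There are a subfamily $\cA$ of some $\cA(\kappa,H)$ and a number $\beta_0\in(0,\alpha]$ such that, for all $A\in\cA$:
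\begin{enumerate}[label=(\roman*)]
\item $|\cA|\asymp\alpha^{-m}z^{2(d-1)}$, with constants depending only on $d$ and $\varepsilon$;
\item $\IP_0(\cU_A\mid N(A)\le r)\ge1-\varepsilon$;
\item $\IP_{A,\beta}(\cU_A)\ge1-2\varepsilon$ for all $\beta\le\beta_0$, and $v(k,n,\beta_0)\le v+\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
We will choose a small $\kappa$, then a small $\sigma\le1$, then a large $z_0>\sigma^{-1/2}$, all depending only on $d$ and $\varepsilon$. If $z\le z_0$, Lemma~\ref{lem:bin} bounds $v$, and hence $\alpha^m$, away from zero. A single set $A$ and $\beta_0=\alpha$ then satisfy all the claims.

Suppose $z>z_0$. Take $H=\lceil\sigma z^2\rceil\le2\sigma z^2$ and $\cA=\cA(\kappa,H)$. Eq~\eqref{eq:size} gives (i). Note that $D^2/(n\alpha)\ge z^2/2$. We will show that
\begin{equation}\label{eq:unique}
\IP_0(\cU_A^c\mid N(A)=x)\le\varepsilon\qquad\text{for all }x\le r+\kappa D .
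\end{equation}
This gives (ii). For (iii), take $n\beta_0=r+\kappa D/2$. By Chebyshev's inequality, $v(k,n,\beta_0)$ and $\IP_{A,\beta}(N(A)>r+\kappa D)$ are both at most $8/(\kappa z)^2\le\varepsilon$. Given $N(A)$, the laws $\IP_{A,\beta}$ and $\IP_0$ agree, so (iii) follows.

To prove Eq~\eqref{eq:unique}, condition on $N(A)=x$. For $B\in\cA$, put $\rho=P_0(B\setminus A)/\alpha=P_0(A\setminus B)/\alpha$. The counts $N(A\setminus B)$ and $N(B\setminus A)$ are independent binomial variables. The first has mean $\rho x$, and the second has mean at least $\rho n\alpha$.

\emph{Case 1: $B$ uses the same strips as $A$.} If $g$ and $g'$ are the integer vectors of $A$ and $B$, then $\rho=\|g-g'\|_1/(2pH)$. Bounding binomial generating functions by Poisson ones gives
\[
\IP_0(N(B)\le N(A)\mid N(A)=x)\le e^{-\rho(\sqrt{n\alpha}-\sqrt x)^2}\le e^{-\rho z^2/32}\le e^{-\|g-g'\|_1/(128p\sigma)}.
\]
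For small $\sigma$, the sum over $g'\ne g$ is at most $\varepsilon/3$.

\emph{Case 2: exactly $u$ strips of $B$ are not used by $A$, where $1\le u<p$.} We first count these sets. Suppose the index vectors $a$ of $A$ and $B$ differ in $j\ge1$ coordinates. If they have the same $\chi(a)$, then $u=2j$, and there are at most $2^mG^{(m-1)j}\le2^m\alpha^{-j(1-1/m)}$ choices of index vector. Otherwise $u=2j+1$ and $j\le m-1$, and there are at most $2^m\alpha^{-j}$ choices. In these two situations,
\[
\frac{mu}{p}-j\Big(1-\frac1m\Big)=\frac{j(m+1)}{mp}\ge\frac1p
\qquad\text{and}\qquad
\frac{mu}{p}-j=\frac{m-j}{p}\ge\frac1p ,
\]
respectively. So for each $u$ there are at most $C_dz^{2d}\alpha^{-(mu-1)/p}$ sets $B$, where $C_d$ denotes a constant depending only on $d$. Each has $\rho\ge(1-\kappa)u/p\ge1/(2p)$.

Lay the segments of $A$ end to end. Each $A\setminus B$ is then a union of at most $p$ intervals. By the Dvoretzky-Kiefer-Wolfowitz inequality,
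\[
N(A\setminus B)\le\rho x+\kappa D\quad\text{for all }B\in\cA,
\]
except with probability at most $2e^{-\kappa^2z^2/(4p^2)}\le\varepsilon/3$. Put $\kappa'=3p\kappa$, which we take below $1$. On the displayed event, $N(B)\le N(A)$ implies $N(B\setminus A)\le\rho(r+\kappa'D)$. By Chernoff's bound, the latter has probability at most $e^{-\rho J(r+\kappa'D)}$, where
\[
J(y)=\int_y^{n\alpha}\frac{s-y}{s}\,ds=n\alpha\sum_{l\ge2}\frac{(1-y/(n\alpha))^l}{l(l-1)} .
\]
The series shows that $J(r)\ge D^2/(2n\alpha)\ge z^2/4$. It also shows that $J(r+\kappa'D)\ge(1-2\omega)J(r)$, where
\[
\omega=\sum_{l\ge2}\frac{1-(1-\kappa')^l}{l(l-1)}\longrightarrow0\quad\text{as }\kappa\to0 .
\]
Choose $\kappa$ so that $(1-\kappa)(1-2\omega)\ge1-1/(2mp)$.

The integral form gives $J(r)\ge(1-\alpha)\Lambda$. By Lemma~\ref{lem:bin}, $\alpha^{-m}\le1/v\le8ze^\Lambda$. Raising this to the power $1-\alpha$ and using $\alpha^{-\alpha}\le2$ gives $\alpha^{-m}\le2^{m+3}ze^{J(r)}$. The sum of the Chernoff bounds over Case 2 is therefore at most
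\[
C_dz^{2d+1}\sum_{u<p}\exp\left\{\frac{J(r)}{p}\left(u-\frac1m-u+\frac{u}{2mp}\right)\right\}
\le p\,C_dz^{2d+1}e^{-z^2/(8mp)} .
\]
This is at most $\varepsilon/3$ when $z_0$ is large, which proves Eq~\eqref{eq:unique}.
\end{proof}

\paragraph{Part a).}
First suppose $v\le\alpha^m$. Apply Lemma~\ref{lem:plant} with $\varepsilon=0.1$, and put $y=|\cA|v\asymp w_d$. Let $Q$ count the sets $A\in\cA$ for which both $N(A)\le r$ and $\cU_A$ hold. Then $\E_0Q\ge0.9y$, and the two facts before the lemma give $\E_0Q^2\le y+y^2$. If $Q>0$, then almost surely a small increase of $t_1^A$ for such an $A$ gives an orthant with mass above $\alpha$ and at most $r$ observations. By the Cauchy-Schwarz inequality,
\[
V_d\ge\IP_0(Q>0)\ge\frac{0.81\,y}{1+y}\ge\min\{3/4,\ y/20\}.
\]

Now suppose $v>\alpha^m$. Let $n'>n$ be the first sample size with $v'=v(k,n',\alpha)\le\alpha^m$, and let $z'\ge z$ be the corresponding value of $z$. Then $v'\ge(1-\alpha)v(k,n'-1,\alpha)>\alpha^m/2$. Since $V_d$ is nonincreasing in $n$, the first case gives $V_d(k,n,\alpha)\ge\min\{3/4,\ c\,z'^{\,2(d-1)}\}$ for some $c=c(d)>0$. If this minimum is below $3/4$, then $z'$ and $z$ are bounded in terms of $d$. Lemma~\ref{lem:bin} then bounds $\alpha^m\ge v'$ away from zero, so $w_d\le C_dv\le C_dV_d$. This proves a).

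\paragraph{Part b).}
Since $w_d\le1$, we have $v\le\alpha^m$. Take $\cA$ and $\beta_0$ from Lemma~\ref{lem:plant}, and again put $y=|\cA|v\asymp w_d$. We prove the claim with $5\varepsilon$ in place of $\varepsilon$, which suffices.

Let class $i+1$ be uniform on $|\cA|$ additional points whose first $d$ scores are the vectors $t^A$, $A\in\cA$. Let every class other than $i$ and $i+1$ have $T_1=L+2$. Put $\zeta=1/(4|\cA|)$, and take $c$ small enough that $\gamma\le\zeta$. Set $\pi_{i+1}=1-\zeta$ and $\pi_i=\gamma/2$, and give the remaining probability to the other classes. Only the law of class $i$ will vary.

Let $\cE$ be the event that $(\hat t_1,\dots,\hat t_d)>t^A$ for some $A\in\cA$. When class $i$ has law $P_0$, this event implies $R_{i\star}(\hat t)>\alpha$. Hence $\IP_0(\cE)\le c\,w_d$.

By (iii) and continuity, we can choose $0<\beta'<\min\{\beta,\beta_0\}$ with $v(k,n,\beta')\le v(k,n,\beta)+2\varepsilon$. The likelihood ratio of $\IP_{A,\beta'}$ to $\IP_0$ is $\ell(N(A))$, where
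\[
\ell(x)=(\beta'/\alpha)^x\{(1-\beta')/(1-\alpha)\}^{n-x}.
\]
The function $\ell$ is decreasing and $\E_0\ell(N(A))=1$, so $\ell(x)\le1/v$ for $x>r$. Define
\[
\bar\ell=\frac1{|\cA|}\sum_{A\in\cA}\ell(N(A))\,\mathbf 1\{N(A)>r\}\,\mathbf 1_{\cU_A}.
\]
In $\E_0\bar\ell^{\,2}$, the diagonal terms contribute at most $1/y$. Distinct sets that meet contribute nothing, and disjoint pairs contribute at most $1$ in total by Eq~\eqref{eq:neg}. Therefore
\begin{align*}
\frac1{|\cA|}\sum_{A\in\cA}\IP_{A,\beta'}(\cE)
&\le v(k,n,\beta')+2\varepsilon+\E_0[\bar\ell\,\mathbf 1_\cE]\\
&\le v(k,n,\beta)+4\varepsilon+\sqrt{c\,w_d(1+1/y)}\le v(k,n,\beta)+5\varepsilon
\end{align*}
for small $c$. Fix an $A$ for which $\IP_{A,\beta'}(\cE)$ obeys this bound, and give class $i$ the law $P_{A,\beta'}$.

Let $t_j^\circ$ be slightly larger than $t_j^A$ for $j\le i$, and let $t_j^\circ=-\infty$ for $j>i$. Then $R_{i\star}(t^\circ)\le\beta$, and the other under-classification errors vanish. These thresholds correctly classify one atom of class $i+1$, so
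\[
R^c(t^\circ)\le1-(1-\zeta)/|\cA|\le1-3\zeta .
\]
Outside $\cE$, every atom receives a label of at most $i$, so $R^c(\hat t)\ge1-\zeta>R^c(t^\circ)+\gamma$. This proves b). \qed

\subsection{Proof of Corollary~\ref{cor:size}}

By Theorems~\ref{thm:upper}c) and~\ref{thm:lower}a), there is $C=C(d)$ such that a rank is valid if $w_d\le\delta/C$, and only if $w_d\le C\delta$. Since $V_d$ is nondecreasing in $k$, some rank is valid exactly when $k=1$ is valid.

For $k=1$, put $x=-n\log(1-\alpha)$. Then $v=e^{-x}$ and $z^2\asymp1+x$. Both conditions therefore take the form
\[
x-(d-1)\log(1+x)\ge\cL+O(1).
\]
Successive values of $x$ differ by at most $\log2$, and $\cL\ge\log4$. Solving for $x$ gives a).

For b), the central limit theorem gives $v\asymp e^{-z^2/2}/z$ with absolute constants, uniformly over any bounded range of $z$ once $n$ is large. Both conditions then take the form
\[
z^2-(2d-3)\log z^2\ge2\cL+O(1).
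\]
The spacing between attainable values of $z$ tends to zero as $n\to\infty$. Solving for $z^2$ gives b). \qed

\end{document}
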